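# Sharp Limits and Faster Learning Curves for Feature-Subsampled Ridge Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvable models suggest that, without readout noise, averaging predictors trained on random feature subsets gains nothing over one optimally regularized predictor. We determine the largest possible gain over all feature covariances, up to universal constants. We assume Gaussian data, unit label noise, signal variance at most one, uniformly random masks, fixed convex averaging weights, and nonnegative ridges that do not depend on the training set.

If an ensemble of equal widths has error $\varepsilon$ with $P$ samples, a single predictor of suitable width reaches error $O(\varepsilon)$ with $O(\varepsilon^{-3/2}P)$ samples. This factor can be necessary. If the widths may differ, a single predictor reaches $O(\sqrt\varepsilon)$ with $O(\varepsilon^{-1/2}P)$ samples. No larger sample size guarantees a smaller order of error, even for an equal-width ensemble.

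We also find the exact learning-curve exponents in a model with a power-law spectrum, unevenly noisy features, and at least $P^2$ features. For hard targets, an unregularized ensemble has a strictly better exponent than a single predictor of any width and any nonnegative ridge.

## 1 Introduction

In feature bagging [1], each member of an ensemble is trained on a random subset of the features, and the predictions are averaged. The natural competitor is a single predictor whose width and regularization have been tuned. Is the ensemble ever substantially better, and if so, by how much?

Ruben and Pehlevan [2] studied this trade-off for ridge regression and introduced ensembles with heterogeneous widths. In their equicorrelated model, they found that the benefit of splitting the features came from readout noise or from poorly chosen regularization. They asked what happens for richer correlation structures, including power-law spectra. A later "no free lunch" theorem [3] showed, under a Gaussian universality assumption on random features, that dividing a feature budget among several predictors never beats one tuned predictor.

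We show that this conclusion fails for feature subsampling with general covariance, and we determine how badly it can fail. The mechanism is simple. Least squares on a small subset can use informative directions of very low variance, which a wide ridge predictor shrinks away. A narrow predictor pays for this by fitting label noise along every useless feature it sees. Different members see different useless features, so averaging removes that cost.

Our contributions, all for the Gaussian setting of Section 2.1, are as follows:

- We determine, up to universal constants, the worst possible learning curve of the best single predictor, given that an equal-width ensemble reaches error $\varepsilon$ with $P$ samples. The maximal saving in samples is of order $\varepsilon^{-3/2}$.
- We solve the same problem for heterogeneous widths. They can square the error that equal-width ensembles reach with much more data, and they can do no better. Two members suffice.
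- We give matching upper and lower bounds on the learning curves of single predictors and ensembles in a power-law model with uneven feature noise. The exponents differ exactly when the target is hard enough.

**Related works:** For isotropic features, tuned least-squares ensembles match the risk of tuned ridge regression [4]. Asymptotically free sketches lead to a ridge equivalence for general data [5], and overparameterized random-feature ensembles converge to a kernel predictor [6]. The closest results are the "more is better" and "no free lunch" theorems [7, 3]. They compare deterministic equivalents under a Gaussian ansatz for how features are drawn. Our feature pools do not satisfy that ansatz, so there is no contradiction. Other recent works treat the stability of feature bagging [8] and the subsampling of examples [9].

We borrow several ideas. The role of the squared average projector in the variance is known for fixed designs [10, 11]. Noise features are known to act as a ridge [12], and irrelevant features are known to defeat rotation-invariant learners [13]. The diagonal form of the mean ridge predictor underlies [14], and splitting the spectrum into a head and a tail is standard [15]. Our upper bound uses Maurey's sampling argument [16].

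## 2 Comparing Ensembles with a Single Tuned Predictor

### 2.1 Problem Setup

A *task* consists of vectors $\phi_1,\dots,\phi_M,f\in\mathbb R^D$ with $\|f\|\le1$. An input $x\sim\mathcal N(0,I_D)$ produces the features $\langle\phi_j,x\rangle$ and the label $\langle f,x\rangle+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ is independent noise. This covers the model of [2] with arbitrary signal and feature-noise covariances, unit label noise, signal variance at most one, and no readout noise.

The training set $\mathcal D$ has $P$ independent examples, with input matrix $Z\in\mathbb R^{P\times D}$ and labels $y$. For a mask $S\subseteq[M]$, let $\Phi_S$ have columns $\phi_j$, $j\in S$. The ridge predictor is
$$
\hat f=\Phi_S\hat w,\qquad \hat w=\arg\min_w\ \|Z\Phi_Sw-y\|^2+\lambda\|w\|^2 .
$$
We allow $\lambda=\infty$, which gives $\hat f=0$. We allow $\lambda=0$ when the minimum-norm fit has finite expected error. That fit is then the $L^2$ limit as $\lambda\downarrow0$, so lower bounds need only consider $\lambda>0$.

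An *ensemble* has fixed widths $N_1,\dots,N_k$ and fixed weights $p_r\ge0$ summing to one. Each mask $S_r$ is uniform among subsets of size $N_r$. The masks are independent of $\mathcal D$ but may be coupled to each other, for example by being disjoint. Each ridge $\lambda_r$ may depend on the task and on all the masks. The generalization error is
$$
E_g=\mathbb E_{\text{masks},\mathcal D}\Big\|f-\sum_rp_r\hat f_r\Big\|^2 .
$$
Let $E_{\rm het}(P)$ be its infimum over all ensembles, $E_{\rm hom}(P)$ its infimum over ensembles with equal widths, and $E_1(P)$ its infimum with $k=1$. Thus $E_{\rm het}\le E_{\rm hom}\le E_1\le1$. The single predictor may use any width up to $M$.

We write $c,C$ for positive constants that may change from line to line, and $\asymp$ for equality up to such constants. They are universal, except in the power-law model, where they depend on its three exponents.

### 2.2 Main Result

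Suppose an ensemble reaches error $\varepsilon$, and give a single predictor $u$ times as much data.

**Theorem 1.** *Let $0<\varepsilon\le1$ and let $u\ge1$ be an integer. With suprema taken over all tasks and all $P$,*
$$
\sup\{E_1(uP):E_{\rm hom}(P)\le\varepsilon\}\ \asymp\ \varepsilon+\frac{\varepsilon^{1/4}}{\sqrt u}+\frac1u, \tag{1}
$$
$$
\sup\{E_1(uP):E_{\rm het}(P)\le\varepsilon\}\ \asymp\ \sqrt\varepsilon+\frac1u. \tag{2}
$$
*Moreover, for some task and some $P$, a two-member ensemble has error at most $\varepsilon$, while $E_{\rm hom}(P')\ge\sqrt\varepsilon/16$ for every $P'\le uP$. All the lower bounds are attained with unit-variance features, disjoint masks, and equal weights.*

*Proof.* The upper bounds are proved in Section 3 and the lower bounds in Sections 4 and 5. ∎

*Remark 1.* By (1), a sample multiplier of order $\varepsilon^{-3/2}$ always suffices to reach error $O(\varepsilon)$, and is sometimes necessary. At equal sample sizes, the ensemble can have arbitrarily small error while every single predictor has error of order one.

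*Remark 2.* The upper bounds hold at every finite size. They do not depend on the dimension, the covariance, or the number of members.

*Remark 3.* Members of an equal-width ensemble may use different ridges. The last assertion therefore shows that varying the ridge cannot substitute for varying the width.

### 2.3 Power-Law Data

The extremal tasks in Theorem 1 are specially constructed. A polynomial gain also occurs in a standard power-law model, once features differ in how noisy they are.

Fix $a>1$, $0<b<a$, and $0<\gamma<1$. Let $e_1,\dots,e_M,e'_1,\dots,e'_M$ be orthonormal, and set
$$
\phi_j=v_j+\omega_je'_j,\qquad v_j=\sum_{i=1}^Mi^{-a/2}\xi_{ji}e_i,\qquad f=c_b\sum_{i=1}^M\pm\, i^{-(1+b)/2}e_i .
$$
The loadings $\xi_{ji}$ are standard Gaussian. The feature-noise variances satisfy $\Pr(\omega_j^2\le t)=t^\gamma$ on $[0,1]$. The signs are uniform, all these variables are independent, and $c_b^{-2}=\sum_{i\ge1}i^{-1-b}$.

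In this model, errors are also averaged over the task. Widths and weights are deterministic, and masks are independent of the task. Ridges may depend on the features and masks, but not on the signs. Define
$$
\tilde a=1+\gamma(a-1)\in(1,a).
$$

**Theorem 2.** *For all sufficiently large $P$, uniformly in $M\ge P^2$,*
$$
E_{\rm het}(P)\asymp E_{\rm hom}(P)\asymp P^{-b/\max\{\tilde a,\ b+1\}}, \tag{3}
$$
$$
E_1(P)\asymp P^{-b/\min\{b+\tilde a,\ \max\{a,\,b+1\}\}}. \tag{4}
$$
*The rate (3) is attained by an equally weighted, unregularized ensemble with disjoint masks, and hence with at most $M$ weights in total. Its exponent is strictly better than that of (4) if and only if $b<a-1$.*

*In addition, every predictor on the full feature set whose weight vector lies in the span of the training feature vectors has error at least $cM^{-b/a}$.*

*Proof.* See Section 6. ∎

For example, take $a=5$, $b=1$, $\gamma=1/4$, and $M=P^2$. The ensemble has error of order $P^{-1/2}$, while the best single ridge predictor has error of order $P^{-1/3}$. On the full feature set, principal component regression, gradient descent from zero, and ridge regression with a negative penalty all have error at least $cP^{-2/5}$.

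### 2.4 Three Finite-Sample Estimates

Let $K_S=\Phi_S\Phi_S^\top$ and $\Sigma_S=\Phi_S^\top\Phi_S$. They have the same nonzero eigenvalues $s_i$. Let $\Pi_S$ project onto the span of the selected features. For $\kappa\ge0$, define
$$
\mathrm{df}_S(\kappa)=\sum_i\frac{s_i}{s_i+\kappa},\qquad
\mathrm{df}^{(2)}_S(\kappa)=\sum_i\frac{s_i^2}{(s_i+\kappa)^2},
$$
$$
F_S(\kappa)=\min_w\ \|f-\Phi_Sw\|^2+\kappa\|w\|^2 .
$$
The function $\mathrm{df}_S(\kappa)$ is increasing and subadditive in $S$. It satisfies $\mathrm{df}_S(\theta\kappa)\le\mathrm{df}_S(\kappa)/\theta$ for $0<\theta\le1$.

The following lemmas hold for fixed masks and ridges. They are proved in the appendices.

**Lemma 1.** *The mean predictor is $\mathbb E_{\mathcal D}\hat f=Hf$, where $H$ does not depend on $f$, commutes with $K_S$, and satisfies $0\preceq H\preceq\Pi_S$.*

*(a) With $\bar H=\sum_rp_rH_r$, the ensemble error is at least $\|f-\bar Hf\|^2+\operatorname{tr}(\bar H^2)/P$.*

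*(b) Let $\kappa>0$. If $\mathrm{df}_S(\kappa)\ge7P$ or $\lambda\ge P\kappa$, then $H\preceq K_S(K_S+\kappa)^{-1}$, and $Hf=\Phi_Sw$ for some $w$ with*
$$
\|f-Hf\|^2+\kappa\|w\|^2\le\langle f,f-Hf\rangle. \tag{5}
$$
*For $\kappa=0$, such a $w$ always exists.*

*(c) Suppose $|S|=N$ and $\Sigma_S$ has at least $N/2$ eigenvalues that are at least $c_0>0$. Then either $N<28P$ and $\operatorname{tr}H^2\ge N/34^2$, or $H\preceq\frac{28P}{c_0N}K_S$.*

**Lemma 2.** *If $P\ge20$, all $N_r\le P/2$, and all $\lambda_r=0$, then the ensemble error is at most*
$$
\|f-\bar\Pi f\|^2+\frac CP\big(1+\operatorname{tr}\bar\Pi^2\big),\qquad\bar\Pi=\sum_rp_r\Pi_{S_r}.
$$

**Lemma 3.** *(a) Let $\hat\Sigma$ be the sample second-moment matrix of $n\ge20$ draws from $\mathcal N(0,\Sigma)$. Suppose $\kappa>0$ and $\operatorname{tr}\Sigma(\Sigma+\kappa)^{-1}\le n/4$. Then $\Sigma+\kappa\preceq\Gamma(\hat\Sigma+\kappa)$ for a random scalar $\Gamma$ with $\mathbb E\Gamma^4\le C$.*

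*(b) Suppose $P\ge20$, $\kappa>0$, $\mathrm{df}_S(\kappa)\le P/4$, and $\lambda=P\kappa$. With $f_\kappa=K_S(K_S+\kappa)^{-1}f$,*
$$
\mathbb E_{\mathcal D}\|\hat f-f_\kappa\|^2\le\frac CP\Big(\mathrm{df}_S(\kappa)\,\|f-f_\kappa\|^2+\mathrm{df}_S^{(2)}(\kappa)\Big).
$$

We record two consequences. First, for $P\ge20$ and every $\kappa\ge0$,
$$
\inf_\lambda\mathbb E_{\mathcal D}\|\hat f-f\|^2\le C\big(F_S(\kappa)+\mathrm{df}_S(\kappa)/P\big). \tag{6}
$$
Indeed, $\|f-f_\kappa\|^2\le F_S(\kappa)$. If $\mathrm{df}_S(\kappa)>P/4$, take $\lambda=\infty$. The case $\kappa=0$ follows by a limit.

Second, take equal weights and widths $N$. Suppose the span of member $r$ lies in $\mathcal J\oplus\mathcal J_r$, where $\mathcal J,\mathcal J_1,\dots,\mathcal J_k$ are mutually orthogonal. Let $J$ project onto $\mathcal J$. For $r\ne r'$, we have $\operatorname{tr}(\Pi_{S_r}\Pi_{S_{r'}})=\operatorname{tr}(J\Pi_{S_r}J\Pi_{S_{r'}})\le\operatorname{tr}(J\Pi_{S_r})$. Hence
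$$
\operatorname{tr}\bar\Pi^2\le\frac Nk+\frac1k\sum_r\operatorname{tr}(J\Pi_{S_r}). \tag{7}
$$

We also use the Chernoff bound: a binomial or hypergeometric variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$ [17].

## 3 A wider predictor can imitate an ensemble

We prove the upper bounds of Theorem 1. The plan is to find one regularization scale that applies to almost every member of a given width, and then to merge a few members.

Replacing $\varepsilon$ by $2\varepsilon$ changes only constants, so assume some ensemble has error at most $\varepsilon$. Let $\bar H=\mathbb E\sum_rp_rH_r$, now averaged over masks as well. Lemma 1(a) and Jensen's inequality give
$$
\|f-\bar Hf\|^2+\operatorname{tr}(\bar H^2)/P\le\varepsilon. \tag{8}
$$
If $\|f\|\le2\sqrt\varepsilon$ or $uP<20$, the zero predictor suffices. Otherwise $\varepsilon<1/4$ and $\|\bar Hf\|\ge\|f\|/2$. Then $\operatorname{tr}\bar H^2\ge1/4$, so $P\ge1/(4\varepsilon)$.

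**Degrees of freedom concentrate.** Let $S$ be a uniform $N$-subset and let $\kappa>0$. For $j\in S$, put $B=K_{S\setminus j}+\kappa$. The Sherman–Morrison formula gives
$$
0\le\mathrm{df}_S(\kappa)-\mathrm{df}_{S\setminus j}(\kappa)
=\frac{\kappa\,\phi_j^\top B^{-2}\phi_j}{1+\phi_j^\top B^{-1}\phi_j}
\le\phi_j^\top(K_S+\kappa)^{-1}\phi_j\le1 .
$$
These increments therefore sum to at most $\mathrm{df}_S(\kappa)$.

Consider the chain that deletes a random element of $S$ and then adds a random element outside the remaining set. It is a lazy Bernoulli–Laplace chain, with spectral gap $M/(N(M-N+1))\ge1/N$ [18]. Its Poincaré inequality gives
$$
\operatorname{Var}\mathrm{df}_S(\kappa)\le\mathbb E\sum_{j\in S}\big(\mathrm{df}_S(\kappa)-\mathrm{df}_{S\setminus j}(\kappa)\big)^2\le\mathbb E\,\mathrm{df}_S(\kappa). \tag{9}
$$

**A common scale for one width.** If $\mathbb E\,\mathrm{df}_S(0)\le14P$, set $\kappa=0$ and call every mask good. Otherwise choose $\kappa>0$ with $\mathbb E\,\mathrm{df}_S(\kappa)=14P$, and call $S$ good if $\mathrm{df}_S(\kappa)\ge7P$. By (9) and Chebyshev's inequality, a mask is bad with probability at most $2/(7P)\le\sqrt\varepsilon$.

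For a member with a good mask, set $g=Hf$ and take $w$ from (5). For a bad mask, set $g=0$ and $w=0$. Regard $w$ as a vector in $\mathbb R^M$ supported on $S$. Whatever ridge the member uses,
$$
g=\Phi_Sw,\qquad\|f-g\|^2+\kappa\|w\|^2\le\langle f,f-g\rangle,\qquad\|\mathbb Eg-\mathbb EHf\|\le\sqrt\varepsilon. \tag{10}
$$

**Heterogeneous widths.** By (8), $\sum_rp_r\langle f,f-\mathbb EH_rf\rangle\le\sqrt\varepsilon$. Some member therefore satisfies $\langle f,f-\mathbb EH_rf\rangle\le\sqrt\varepsilon$. Choose $\kappa$ as above for its width. Then (10) gives $\mathbb EF_S(\kappa)\le2\sqrt\varepsilon$, while $\mathbb E\,\mathrm{df}_S(\kappa)\le14P$. Applying (6) with $uP$ samples proves the upper bound in (2).

**Equal widths.** Draw the masks, and independently select member $r$ with probability $p_r$. This produces a triple $(S,g,w)$ in which $S$ is a uniform $N$-subset. By (8) and (10),
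$$
\|f-\mathbb Eg\|\le2\sqrt\varepsilon,\qquad\mathbb E\big[\|f-g\|^2+\kappa\|w\|^2\big]\le2\sqrt\varepsilon .
$$
Take $t$ independent copies of this triple, with averages $\bar g$ and $\bar w$. Pad the union of their masks at random to a set $T$ of size $N'=\min\{tN,M\}$. By symmetry, $T$ is uniform. Put $m=N'/N$. Independence gives
$$
\mathbb E\|f-\bar g\|^2\le4\varepsilon+2\sqrt\varepsilon/t .
$$
Each coordinate of $w$ is nonzero with probability at most $N/M$. By Cauchy–Schwarz, $\|\mathbb Ew\|^2\le(N/M)\,\mathbb E\|w\|^2$. Thus
$$
\mathbb E\|\bar w\|^2\le\Big(\frac NM+\frac1t\Big)\mathbb E\|w\|^2\le\frac2m\,\mathbb E\|w\|^2 .
$$
Set $\kappa'=\kappa m/t\le\kappa$. Using $\bar w$ as a candidate in the definition of $F_T$ gives
$$
\mathbb EF_T(\kappa')\le4\varepsilon+6\sqrt\varepsilon/t .
$$
Now split $T$ at random into $\lceil m\rceil$ pieces of size at most $N$. Subadditivity and monotonicity give
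$$
\mathbb E\,\mathrm{df}_T(\kappa')\le\frac tm\,\lceil m\rceil\cdot14P\le28tP .
$$
By (6),
$$
E_1(uP)\le C\big(\varepsilon+\sqrt\varepsilon/t+t/u\big).
$$
Taking $t=\lceil\varepsilon^{1/4}\sqrt u\rceil$ proves the upper bound in (1).

## 4 Diluted equicorrelated features attain the maximal saving

It suffices to give one task for each term of (1).

**The term $\varepsilon$.** Take a unit target and one unit feature whose span is at squared distance $\varepsilon/2$ from it. Every predictor has error at least $\varepsilon/2$. By Lemma 2, least squares has error at most $\varepsilon$ for large $P$.

**A dilution construction.** The other two tasks share a construction. Fix an integer $\mu$ and a large multiple $N$ of four, with $\delta=\mu/N\le1/16$. Let $P=2N$ and $M=16N^2$. The pool contains:

- $M/16$ copies of a unit vector $e_0$;
- $\delta M$ *useful* features $\sqrt{1-\theta^2\|v_j\|^2}\,e_0+\theta v_j$, where $\|v_j\|^2\le2$;
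- orthonormal *noise* features, orthogonal to everything else, in all remaining places.

The vectors $v_j$ and the unit target $f$ are orthogonal to $e_0$. Let $L_S$ be the squared distance from $f$ to the span of those $v_j$ with $j\in S$. Every predictor with mask $S$ has error at least $L_S$.

Choose $\theta^2=1/(112uP)$. Consider a single predictor of width $N'$ with $uP$ samples, and suppose at least half of its features are noise. Lemma 1(c) applies with $c_0=1$. In its second alternative, $\langle f,Hf\rangle\le56uP\theta^2=1/2$, so the error is at least $1/4$. In its first alternative, Lemma 1(a) gives error at least $L_S+cN'/(uP)$. Thus, for every ridge,
$$
\mathbb E_{\mathcal D}\|\hat f-f\|^2\ge c\min\Big\{1,\ L_S+\frac{N'}{uP}\Big\}. \tag{11}
$$
By Markov's inequality, at least half of the features are noise with probability at least $3/4$.

The competing ensemble has $k=N$ disjoint, equally weighted, unregularized members of width $N$. With probability at least $1-N(15/16)^N$, every mask contains $e_0$. On this event, $\Pi_{S_r}f$ is the projection of $f$ onto the span of the selected $v_j$, whatever the value of $\theta$.

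In both tasks below, (7) applies with a shared space $\mathcal J$ whose dimension does not depend on $N$. The variance term of Lemma 2 therefore tends to zero as $N\to\infty$. It remains to bound the bias.

**The term $\varepsilon^{1/4}/\sqrt u$.** Take $v_j=f+e_j$, where the $e_j$ are orthonormal and orthogonal to $f$. These vectors have the equicorrelated covariance studied in [2]. The shared space is $\operatorname{span}(e_0,f)$.

The residual of $f$ after projection onto $m$ of these vectors is $(f-\sum_je_j)/(m+1)$. Hence $L_S=1/(m+1)$. If member $r$ has $m_r$ useful features, disjointness gives
$$
\|f-\bar\Pi f\|^2\le\frac1k\sum_r\frac1{(m_r+1)^2}+\frac1k .
$$
Each $m_r$ has mean $\mu$, so $\mathbb E(m_r+1)^{-2}\le4/\mu^2+e^{-\mu/8}$. With $\mu=\lceil C\varepsilon^{-1/2}\rceil$ and $N$ large, the ensemble has error at most $\varepsilon$.

For a single predictor, with probability at least $1/2$, inequality (11) applies and $m\le4\delta N'$. Therefore
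$$
E_1(uP)\ge c\inf_{N'}\min\Big\{1,\ \frac1{1+4\delta N'}+\frac{N'}{uP}\Big\}\ge\frac c{\sqrt{u\mu}}\ge\frac{c\,\varepsilon^{1/4}}{\sqrt u}.
$$

**The term $1/u$.** Let $n=\lceil4\log(2/\varepsilon)\rceil$ and $\mu=2n$. Take unit vectors $v_j\in\mathbb R^n$, any $n$ of which form a basis. The shared space is $\operatorname{span}(e_0)\oplus\mathbb R^n$. A member has fewer than $n$ useful features with probability at most $e^{-n/4}\le\varepsilon/2$. For large $N$, the ensemble thus has error at most $\varepsilon$ for every unit $f\in\mathbb R^n$.

At width $N/4$, the expected projector onto the span of the selected $v_j$ has trace at most $n/2$. Choose $f$ to be an eigenvector for its smallest eigenvalue on $\mathbb R^n$. Then $\mathbb EL_S\ge1/2$ at every width $N'\le N/4$. At every larger width, (11) gives expected error at least $c/u$.

This proves (1). It also supplies the term $1/u$ in (2).

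## 5 Heterogeneous widths can square the error

We construct two proxies for the target with opposite biases. One is common but weak, so only narrow predictors can use it. The other is strong but rare, so only wide predictors are likely to see it.

Let $f,e,e_0,e_1,\dots,e_L$ be orthonormal. Put $s=\varepsilon^{1/4}/2$ and
$$
v_\pm=\sqrt{1-s^2}\,f\pm se,\qquad n_\pm=sf\mp\sqrt{1-s^2}\,e .
$$
Then $n_\pm\perp v_\pm$ and $\langle n_\pm,f\rangle=s$. If $\Pi_\pm$ projects onto $v_\pm$, then
$$
\tfrac12(\Pi_++\Pi_-)f=(1-s^2)f. \tag{12}
$$
The pool consists of:

- $n$ copies of $e_0$;
- $n$ copies of the weak feature $\sqrt{1-\theta^2}\,e_0+\theta v_+$;
- the $L$ nuisance features $\sqrt{1-\eta^2}\,e_0+\eta e_j$;
- one copy of $v_-$.

We choose $P\ge C/\varepsilon$, then $L$ large, then $n$ large, then $\eta$ small, and finally $\theta$ small.

**Two members succeed.** Let the first member have width $N_1=\lceil\log_2(8/\varepsilon)\rceil$, and give all remaining features to the second. For large $n$, with probability at least $1-\varepsilon/2$, the first mask contains features of both of the first two kinds and no others. Outside this event, set both ridges to infinity.

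On this event, use no ridge for the first member. Its span is $\operatorname{span}(e_0,v_+)$, and it is unbiased for $\Pi_+f$. Lemma 2 gives $\mathbb E_{\mathcal D}\|\hat f_1-\Pi_+f\|^2\le C/P$.

For the second member, use $\lambda=P\kappa$ with $\kappa=\sqrt\varepsilon/8$. As $\eta,\theta\to0$, we have $f_\kappa\to\Pi_-f/(1+\kappa)$, and eventually $\mathrm{df}_{S_2}(\kappa)\le3$. For small $\eta,\theta$, it follows that $\|f_\kappa-\Pi_-f\|\le\sqrt\varepsilon/4$. Lemma 3(b) gives $\mathbb E_{\mathcal D}\|\hat f_2-f_\kappa\|^2\le C/P$.

By (12), the root mean squared error of $(\hat f_1+\hat f_2)/2$ on this event is at most
$$
s^2+\sqrt\varepsilon/8+C/\sqrt P\le\sqrt\varepsilon/2 .
$$
The total error is at most $\varepsilon/4+\varepsilon/2\le\varepsilon$.

**Every common width fails.** Consider an ensemble of common width $N$ with $P'\le uP$ samples. Let $\bar H$ be its mean operator, averaged over masks.

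Suppose first that $N/M\le s/2$. Every feature except $v_-$ is orthogonal to $n_+$. A member sees $v_-$ with probability at most $s/2$, so
$$
\langle n_+,f-\bar Hf\rangle\ge s/2 .
$$

Now suppose $N/M>s/2$. Choose $L$ so that $sL/4\ge14uP$ and $e^{-sL/16}\le s/4$. Except with probability $s/4$, a mask contains at least $14P'$ nuisance features. Then $\Sigma_S$ has at least that many eigenvalues of size at least $\eta^2$, so $\mathrm{df}_S(\eta^2)\ge7P'$.

By (5), $Hf=\Phi_Sw$ with $\|w\|\le1/\eta$. Only the weak features overlap with $n_-$, so for small $\theta$,
$$
|\langle n_-,Hf\rangle|\le\theta\sqrt n/\eta\le s/4 .
$$
Including the exceptional masks gives $\langle n_-,f-\bar Hf\rangle\ge s/2$.

In both cases the error is at least $s^2/4=\sqrt\varepsilon/16$. This completes the proof of Theorem 1.

## 6 Uneven feature noise changes the scaling exponent

We now prove Theorem 2. Roughly, resolving $d$ latent modes by least squares takes width $d^{\tilde a}$. A single least-squares predictor pays variance $d^{\tilde a}/P$ for this, whereas an ensemble pays only $d/P$.

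Write $\Omega_S=\operatorname{diag}(\omega_j^2)_{j\in S}$, and let $V_S$ have columns $v_j$. Then $\Sigma_S=V_S^\top V_S+\Omega_S$. We round every choice of $d$ to an integer. For large $P$, all the choices below satisfy $2d\le M$.

### 6.1 What a mask can represent

Let $T_d$ project onto the latent modes $i>d$, and let $J_d$ project onto the modes $d<i\le2d$. For a mask of width $N$, we claim
$$
\mathbb E\operatorname{tr}(T_dK_S)\le CNd^{1-a},\qquad
\mathbb E\operatorname{tr}(T_d\Pi_S)\le CNd^{1-\tilde a}. \tag{13}
$$
The first bound is immediate. For the second, put $B=\Phi_S^\top T_d\Phi_S$. Since $\Sigma_S\succeq B+\Omega_S$,
$$
\operatorname{tr}(T_d\Pi_S)=\operatorname{tr}(\Sigma_S^{-1}B)\le\operatorname{tr}\big((B+\Omega_S)^{-1}B\big)\le\sum_{j\in S}\min\{1,B_{jj}/\omega_j^2\}.
$$
The last step applies the concavity of $x/(1+x)$ to $\Omega_S^{-1/2}B\Omega_S^{-1/2}$. Direct integration gives $\mathbb E\min\{1,x/\omega_j^2\}\le x^\gamma/(1-\gamma)$. Also $\mathbb EB_{jj}^\gamma\le(\mathbb EB_{jj})^\gamma\le Cd^{\gamma(1-a)}$. This proves (13).

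Conversely, condition on the noise levels. Suppose $S$ contains $n\ge C_1d$ features with $\omega_j^2+\kappa\le nd^{-a}$, where $C_1$ is a large integer constant. Let $\hat\Lambda$ be the sample second-moment matrix of their vectors $v_j$, whose covariance is $\Lambda=\operatorname{diag}(i^{-a})$. Restricting $w$ to these features gives
$$
F_S(\kappa)\le d^{-a}f^\top(\hat\Lambda+d^{-a})^{-1}f .
$$
Since $\operatorname{tr}\Lambda(\Lambda+d^{-a})^{-1}\le Cd\le n/4$, Lemma 3(a) applies. Using $b<a$,
$$
\mathbb EF_S(\kappa)\le C\sum_ii^{-1-b}\frac{d^{-a}}{i^{-a}+d^{-a}}\le Cd^{-b}. \tag{14}
$$

### 6.2 Upper bounds

Take $N=\lceil2C_1d^{\tilde a}\rceil$. The number of selected features with $\omega_j^2\le d^{1-a}$ has mean at least $2C_1d$. It is at least $C_1d$ except with probability $e^{-C_1d/4}$. By (14), $\mathbb E\|f-\Pi_Sf\|^2\le Cd^{-b}$.

**The ensemble.** Set $d=cP^{1/\max\{\tilde a,b+1\}}$, so that $N\le P/2$. Use $k=N$ disjoint unregularized members, which is possible because $N^2\le M$. By convexity, their expected bias is at most $Cd^{-b}$.

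Apply (7) with the latent space as $\mathcal J$. By (13),
$$
\mathbb E\operatorname{tr}\bar\Pi^2\le1+d+CNd^{1-\tilde a}\le Cd .
$$
Lemma 2 gives error at most $C(d^{-b}+d/P)\le Cd^{-b}$. This is the upper bound in (3).

**A narrow single predictor.** With $k=1$, Lemma 2 gives error at most $C(d^{-b}+d^{\tilde a}/P)$. Taking $d=cP^{1/(b+\tilde a)}$ gives $CP^{-b/(b+\tilde a)}$.

**A wide single predictor.** Take $S=[M]$, $d=cP^{1/\max\{a,b+1\}}$, and $\kappa=Md^{-a}/2\ge1$. Then (14) applies with $n=M$.

We have $\mathrm{df}_S(\kappa)\le2d^a\operatorname{tr}(K_S)/M$. The variable $\operatorname{tr}(K_S)/M$ has bounded mean and variance at most $C/M$. For small $c$, therefore, $\mathrm{df}_S(\kappa)\le P/4$ except with probability $C/M$. On that exceptional event, take $\lambda=\infty$.

Since $\Omega_S\preceq I$, Weyl's inequality and concavity give
$$
\mathbb E\,\mathrm{df}^{(2)}_S(\kappa)
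\le2\,\mathbb E\operatorname{tr}\big[V_SV_S^\top(V_SV_S^\top+\kappa)^{-1}\big]+\frac{2M}{\kappa^2}
\le2\sum_i\frac{Mi^{-a}}{Mi^{-a}+\kappa}+8\le Cd .
$$
Lemma 3(b) gives error at most $C(d^{-b}+d/P+1/M)\le Cd^{-b}$. The better of the two single predictors attains (4).

### 6.3 Lower bounds

Let $0\preceq H\preceq I$ be independent of the target signs, and write $H_{ii}=\langle e_i,He_i\rangle$. Then
$$
\mathbb E_{\rm signs}\|f-Hf\|^2\ge\sum_if_i^2(1-H_{ii})^2\ge cd^{-b}\Big(1-\frac{\operatorname{tr}(J_dH)}d\Big)^2. \tag{15}
$$
By Lemma 1(a), every ensemble has error at least
$$
\sum_i\min_h\Big[f_i^2(1-h)^2+\frac{h^2}P\Big]=\sum_i\frac{f_i^2}{1+Pf_i^2}\ge cP^{-b/(b+1)}. \tag{16}
$$

Choose $c_0$ with $c_0^\gamma=1/20$. Call a mask *noisy* if at least half of its features have $\omega_j^2\ge c_0$. By Markov's inequality, this has probability at least $9/10$. Lemma 1(c) applies to noisy masks because $\Sigma_S\succeq\Omega_S$.

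**Ensembles.** In the first alternative of Lemma 1(c), use $N<28P$ and $H\preceq\Pi_S$. In the second, use the stated bound on $H$. By (13), every member satisfies
$$
\frac{\mathbb E\operatorname{tr}(J_dH)}d\le\frac1{10}+CPd^{-\tilde a}+CPd^{-a}.
$$
For $d=CP^{1/\tilde a}$ with a large constant, this is at most $1/2$. The same then holds for $\bar H$. Equation (15) and Jensen's inequality give error at least $cP^{-b/\tilde a}$. Together with (16), this proves (3).

**Single predictors.** Set $d_1=CN^{1/\tilde a}$ and $d_2=CP^{1/a}$. By (13) and Markov's inequality, the following hold together with probability at least $1/2$:

- the mask is noisy;
- $\operatorname{tr}(J_{d_1}\Pi_S)\le d_1/2$, if $N<28P$;
- $\frac{28P}{c_0N}\operatorname{tr}(J_{d_2}K_S)\le d_2/2$.

On this event, Lemma 1 and (15) show that every ridge has error at least
$$
c\min\{N^{-b/\tilde a}+N/P,\ P^{-b/a}\}\ge cP^{-b/\min\{b+\tilde a,\ a\}} .
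$$
Combining this with (16) proves (4), since $b+\tilde a>b+1$.

If $b<a-1$, then $\max\{\tilde a,b+1\}<\min\{b+\tilde a,a\}$, so the ensemble exponent is strictly better. If $b\ge a-1$, both exponents equal $b/(b+1)$.

**Weights in the span of the training data.** Let $S=[M]$ and $X=Z\Phi_S$. Condition on the latent columns $Z_0$ of $Z$, and put $G=Z_0\Lambda Z_0^\top$. The pairs $(X_j,\omega_j)$ are then i.i.d., where $X_j$ is column $j$ of $X$. Given $\omega_j$, that column is Gaussian with covariance $G+\omega_j^2I$.

The vectors $Y_j=(G+I)^{-1/2}X_j$ and $\omega_jY_j$ are uniformly subgaussian, and
$$
\mathbb EY_jY_j^\top\preceq I,\qquad\mathbb E\,\omega_j^2Y_jY_j^\top\succeq\mathbb E[\omega_j^4]\,I .
$$
With probability tending to one, both empirical second moments are within $C\sqrt{P/M}$ of their means in operator norm [19, Remark 5.40]. On this event, every $w$ in the row space of $X$ satisfies
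$$
\|\Phi_Sw\|^2\ge w^\top\Omega_Sw\ge c\|w\|^2 .
$$
Let $Q$ project onto the image of that row space under $\Phi_S$. Maximizing over nonzero $w$ in the row space,
$$
Q_{ii}=\max_w\frac{\langle e_i,\Phi_Sw\rangle^2}{\|\Phi_Sw\|^2}\le C(K_S)_{ii}.
$$
By (13), for $d=CM^{1/a}$ we have $\operatorname{tr}(J_dQ)\le d/2$ with probability at least $1/2$. The predictor has error at least $\|f-Qf\|^2$, and $Q$ is independent of the signs. Equation (15) completes the proof of Theorem 2.

## 7 Conclusion

We determined the worst-case value of feature-subsampled ensembling for Gaussian linear regression. Averaging at one width can save a factor of order $\varepsilon^{-3/2}$ in samples. Averaging across widths can square the attainable error. Neither gain needs readout noise or a poorly tuned competitor, and neither can be exceeded. In a power-law model with uneven feature noise, ensembling improves the scaling exponent for hard targets.

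The comparison is with ridge regression on randomly selected features. It does not cover single predictors that select or reweight features, and only the last part of Theorem 2 covers negative ridges. Natural next questions are the sharp dependence on the number of members, the extension to non-Gaussian inputs, and the size of the effect for learned representations.

## Appendix A: The Mean Ridge Predictor (Lemma 1)

Drop the subscript $S$ and take $0<\lambda<\infty$. Write $\hat f=Ay$, where $A=KZ^\top(G+\lambda)^{-1}$ and $G=ZKZ^\top$. Set $H=\mathbb E[AZ]$.

In an eigenbasis of $K$, the columns $z_i$ of $Z$ are independent standard Gaussians, and $G=\sum_is_iz_iz_i^\top$. Flipping the sign of one column shows that $H$ is diagonal. It vanishes on $\ker K$. With $G_{-i}=G-s_iz_iz_i^\top$, its other entries are
$$
h_i=\mathbb E\frac{s_iq_i}{1+s_iq_i}\in[0,1],\qquad q_i=z_i^\top(G_{-i}+\lambda)^{-1}z_i .
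$$

**Part (a).** Let $\bar A=\sum_rp_rA_r$. The error equals $\mathbb E\|f-\bar AZf\|^2+\mathbb E\|\bar A\|_F^2$. The first term is at least $\|f-\bar Hf\|^2$. For the second, Cauchy–Schwarz gives
$$
\operatorname{tr}\bar H^2=\mathbb E\operatorname{tr}(\bar AZ\bar H)\le\big(\mathbb E\|\bar A\|_F^2\big)^{1/2}\big(P\operatorname{tr}\bar H^2\big)^{1/2}.
$$

**Part (b).** We show that $\mathbb Eq_i\le1/\kappa$. This is immediate if $\lambda\ge P\kappa$.

Otherwise, the numbers $t_j=s_j/(s_j+\kappa)\le1$, $j\ne i$, sum to at least $7P-1\ge4P+2$. Greedily form $n=2P+1$ disjoint groups, each with total weight in $[1,2)$. From group $\ell$, draw an index $j_\ell$ with probability proportional to $t_j$. Since $s_j\ge\kappa t_j$,
$$
G_{-i}\succeq\kappa\,\mathbb E_{j_1,\dots,j_n}\sum_{\ell=1}^nz_{j_\ell}z_{j_\ell}^\top .
$$
The trace of the inverse is convex. The formula for the mean of an inverse Wishart matrix therefore gives
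$$
\mathbb Eq_i\le\mathbb E\operatorname{tr}G_{-i}^{-1}\le\frac P{\kappa(n-P-1)}=\frac1\kappa .
$$
By Jensen's inequality, $h_i\le s_i/(s_i+\kappa)$. Equivalently, $\kappa h_i\le s_i(1-h_i)$.

Take $w=\Phi^+Hf$, so that $\|w\|^2=\sum_ih_i^2f_i^2/s_i$. Inequality (5) follows coordinate by coordinate from
$$
(1-h_i)^2+\kappa h_i^2/s_i\le1-h_i .
$$
For $\kappa=0$, this needs only $0\le h_i\le1$.

**Part (c).** If $N\ge28P$, take $\kappa=c_0N/(28P)\ge c_0$. Then $\mathrm{df}(\kappa)\ge Nc_0/(4\kappa)=7P$, and part (b) gives $H\preceq K/\kappa$. If $N<28P$ and $\lambda\ge Pc_0$, part (b) gives $H\preceq K/c_0$. Both cases imply the second alternative.

Otherwise $N<28P$ and $\lambda<Pc_0$. We have $G\succeq c_0W$, where $W$ is a $P\times P$ Wishart matrix with $n=\lceil N/2\rceil\le14P$ degrees of freedom. By Cauchy–Schwarz,
$$
\operatorname{tr}H\ge\mathbb E\operatorname{tr}W(W+P)^{-1}\ge\frac{(\mathbb E\operatorname{tr}W)^2}{\mathbb E\operatorname{tr}(W^2+PW)}=\frac{nP}{n+2P+1}\ge\frac N{34}.
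$$
Since $H$ has rank at most $N$, it follows that $\operatorname{tr}H^2\ge N/34^2$. ∎

## Appendix B: Least-Squares Ensembles (Lemma 2)

Represent the label noise by an extra input direction $e_*$, so that $y=Z(f+e_*)$. For a member with span $U$, set
$$
\rho_U=f+e_*-\Pi_Uf,\qquad\Delta_U=\hat f-\Pi_Uf .
$$
Then $\rho_U\perp U$ and $\|\rho_U\|^2\le2$. For a unit vector $v\in U$, the partial regression formula gives
$$
\langle v,\Delta_U\rangle=\frac{\langle p,q\rangle}{\|p\|^2},\qquad p=QZv,\quad q=QZ\rho_U. \tag{17}
$$
Here $Q$ projects onto the orthogonal complement of $Z(U\cap v^\perp)$ and has rank $m\ge P/2+1\ge11$. Given $Q$, the vectors $p$ and $q$ are independent isotropic Gaussians in its range. Thus (17) has mean zero and second moment $\|\rho_U\|^2/(m-2)\le C/P$.

It remains to prove that, for any two member spans $U$ and $V$,
$$
\mathbb E\langle\Delta_U,\Delta_V\rangle\le\frac CP\big(1+\operatorname{tr}\Pi_U\Pi_V\big). \tag{18}
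$$
Choose orthonormal bases of principal vectors, with $\langle u_i,v_j\rangle=c_i\delta_{ij}$ and $c_i\ge0$. Put $\alpha_i=\langle u_i,\Delta_U\rangle$ and $\beta_i=\langle v_i,\Delta_V\rangle$. Then
$$
\langle\Delta_U,\Delta_V\rangle=\sum_ic_i\alpha_i\beta_i,\qquad\operatorname{tr}\Pi_U\Pi_V=\sum_ic_i^2 .
$$

Fix $i$ with $c_i>0$, and condition on the restriction of $Z$ to $u_i^\perp$. By (17), $\alpha_i$ is odd in the remaining Gaussian vector $z=Zu_i$. Its conditional mean is therefore zero.

A change $z\mapsto z+h$ adds $c_ih$ to $Zv_i$ and $\langle u_i,\rho_V\rangle h$ to $Z\rho_V$. It leaves $Zv_j$ unchanged for $j\ne i$. The gradients of the ratio in (17) with respect to $p$ and $q$ have norms $\|q\|/\|p\|^2$ and $1/\|p\|$. Hence
$$
\mathbb E\|\nabla_z\beta_i\|^2\le\frac{4mc_i^2}{(m-2)(m-4)}+\frac{2\langle u_i,\rho_V\rangle^2}{m-2},
$$
where $m$ now refers to $V$.

The singular set $\{p=0\}$ has codimension $m\ge11$, so $\beta_i$ belongs to the Gaussian Sobolev space. The Gaussian Poincaré inequality and Cauchy–Schwarz give
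$$
|\mathbb E\alpha_i\beta_i|\le\frac CP\big(c_i+|\langle u_i,\rho_V\rangle|\big).
$$
Multiply by $c_i$, sum over $i$, and use $\sum_i\langle u_i,\rho_V\rangle^2\le2$. This proves (18). Summing (18) with weights $p_rp_{r'}$ proves the lemma. ∎

## Appendix C: A Single Regularized Predictor (Lemma 3)

**Part (a).** Diagonalize $\Sigma$, and split the coordinates into a head with $s_i>\kappa$ and a tail. The head has dimension $n_h\le n/2$. The tail covariance satisfies $\|\Sigma_t\|\le\kappa$ and $\operatorname{tr}\Sigma_t\le n\kappa/2$.

Write the data matrix as $X=(Z_h\Sigma_h^{1/2},X_t)$, and set
$$
\sigma=\sigma_{\min}(Z_h)/\sqrt n,\qquad\tau=\|X_t\|/\sqrt{n\kappa},
$$
with $\sigma=1$ if the head is empty. For every vector $v$,
$$
\sigma\|\Sigma_h^{1/2}v_h\|\le\|Xv\|/\sqrt n+\tau\sqrt\kappa\,\|v\|,
$$
$$
v^\top(\Sigma+\kappa)v\le\|\Sigma_h^{1/2}v_h\|^2+2\kappa\|v\|^2 .
$$
We may therefore take $\Gamma=2+(1+\tau^2)/\sigma^2$.

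Standard Gaussian estimates [20, Section 10] give
$$
\mathbb E\|X_t\|\le\sqrt{n\kappa}+\sqrt{\operatorname{tr}\Sigma_t},\qquad
\Pr(\sigma\le t)\le(Ct)^{n-n_h+1}.
$$
The first bound and Gaussian concentration give $\mathbb E\tau^8\le C$. The second gives $\mathbb E\sigma^{-8}\le C$, since $n-n_h+1\ge11$. As $\sigma$ and $\tau$ are independent, $\mathbb E\Gamma^4\le C$.

**Part (b).** Let $X=Z\Phi$, $w_\kappa=(\Sigma+\kappa)^{-1}\Phi^\top f$, and $\rho=f-f_\kappa$. Then $\Phi^\top\rho=\kappa w_\kappa$, so
$$
\hat w-w_\kappa=(\hat\Sigma+\kappa)^{-1}\big(\xi+X^\top\epsilon/P\big),\qquad\xi=X^\top Z\rho/P-\Phi^\top\rho .
$$
The signal and label-noise terms are uncorrelated, and we bound them separately.

The vector $\xi$ is an average of $P$ independent centered terms. Gaussian fourth moments give
$$
\mathbb E\|(\Sigma+\kappa)^{-1/2}\xi\|^2\le3\,\mathrm{df}(\kappa)\,\|\rho\|^2/P .
$$
This vector is a quadratic polynomial in Gaussians. By hypercontractivity, its $L^4$ norm is at most three times its $L^2$ norm. Moreover,
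$$
\|\Phi(\hat\Sigma+\kappa)^{-1}\xi\|\le\Gamma\,\|(\Sigma+\kappa)^{-1/2}\xi\| .
$$
By part (a) and Cauchy–Schwarz, the signal term contributes at most $C\,\mathrm{df}(\kappa)\|\rho\|^2/P$.

For the label-noise term, the head coordinates contribute at most
$$
P^{-1}\mathbb E\operatorname{tr}\big[\Sigma_h(\hat\Sigma+\kappa)^{-1}\big]\le Cn_h/P .
$$
A tail coordinate contributes
$$
s_i^2\,\mathbb E\,z_i^\top(XX^\top+\lambda)^{-2}z_i\le\frac{s_i^2P}{\lambda^2}=\frac{s_i^2}{P\kappa^2}.
$$
Finally, $n_h+\sum_{s_i\le\kappa}s_i^2/\kappa^2\le4\,\mathrm{df}^{(2)}(\kappa)$. ∎
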